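\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Simple Proof of the Chang--Tandon Tradeoff for Secure and Private Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user asks $N$ non-colluding servers to multiply a confidential matrix $A$ by one of $M$ public matrices $B_1,\dots,B_M$, and no server may learn anything about $A$ or the chosen index. Chang and Tandon showed that the lower convex hull of the (upload, download) costs $(N/(K-1),\,(K/(K-1))\sum_{j=0}^{M-1}(K/N)^j)$, $K=2,\dots,N$, is achievable. Here upload is counted per entry of $A$, download is counted per entry of the product, and the number of rows of $A$ is a multiple of a suitable integer. We give a short, self-contained proof of this theorem that uses neither polynomial interpolation nor coded private information retrieval. The user pads $A$ with zero blocks, in a pattern borrowed from coded caching, and adds a one-time pad. Decoding is a single subtraction, and the costs follow from the binomial theorem. The scheme works over every finite field, and for $K<N$ both of its costs are strictly smaller than those above.
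\end{abstract}

\section{Introduction}
Outsourcing a matrix product saves local computation, but it takes communication and it exposes the user to the servers. Two things may need protection: the user's data $A$ (security), and the index $\theta$ of the public matrix $B_\theta$ that is applied to the data (privacy). Kim and Lee \cite{KimLee} studied these requirements together. Chang and Tandon \cite{CT} then obtained an achievable tradeoff between the upload and download costs for every number of servers $N$ and every library size $M$.

The proof in \cite{CT} shares $A$ with a secure $(N,K)$ MDS code, regards the $M$ products as coded files, and retrieves one of them with the private information retrieval (PIR) scheme of Banawan and Ulukus \cite{BU}. This takes $K$ repetitions of $M$ rounds, with side information passed from each round to the next. The shortest route to the theorem that we know of in the literature is to replace \cite{BU} by the coded PIR scheme of Zhu, Yan, Qi and Tang \cite{ZYQT}, or by that of Zhou, Tian, Sun and Liu \cite{ZTSL}. These schemes use dummy zeros and shifted queries in place of the recursion. One still has to decode the interference from $K$ answers, cancel it from the other answers, check that each desired codeword has been seen in $K$ distinct positions, decode a second time, and average a random answer length.

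Other work on the problem pursues different goals. Jia and Jafar \cite{JJ} used cross-subspace alignment to handle collusion and to improve on \cite{CT} for large $M$. Polynomial and Lagrange codes that tolerate stragglers were developed in \cite{ASK,YA,LH,ZL}.

\textit{Main Contributions:} We prove the theorem of \cite{CT} for all $N$, $M$ and $K$, including the convex hull, with no separate retrieval protocol. The main observation is that the one-time pad which hides $A$ also hides \emph{where} $A$ is placed among blocks of zeros. We place the zeros so that, in the answers used for decoding, every undesired $B_m$ is multiplied by a zero block. All servers get the same query and apply the same linear map, so subtracting the answer of a server that holds only the pad leaves $AB_\theta$. One uniformity argument gives both security and privacy.

The ingredients have well-known sources. Indexing blocks by subsets and summing over neighboring subsets is the coded caching pattern of Maddah-Ali and Niesen \cite{MN1}, and our binomial block sizes are those of their decentralized scheme \cite{MN2}. Using one pad for $N-1$ blocks is the simplest case of ramp secret sharing \cite{BM}; see \cite{CT18} for its rate in secure matrix multiplication. Preparing for a random index and later announcing a shift is the device of Beaver \cite{Beaver}. Hiding the position of a nonzero entry under a pad goes back to Chor et al.\ \cite{CGKS}. The closest use of that idea for the present problem that we know of is by Li and Hollanti \cite[Sec.~IV]{LH}, who upload $M$ blocks, with the masked data in position $\theta$ and noise elsewhere. Our contribution is to combine these ideas into a proof of the whole tradeoff.

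\section{Problem Formulation}
We use the model of \cite{CT}. There are $N\ge2$ honest but curious, non-colluding servers. Each stores $B_{[1:M]}=(B_1,\dots,B_M)$, where $B_m\in\mathbb{F}^{d_2\times d_3}$ and $\mathbb{F}$ is a finite field. The user holds $A\in\mathbb{F}^{d_1\times d_2}$ and an index $\theta\in[M]=\{1,\dots,M\}$. The matrices are independent and uniformly distributed. Server $n$ receives a randomized encoding $\widetilde{A}_n$ of $A$, formed without using $\theta$, and a query $Q_n^{(\theta)}$. The queries are independent of the matrices. The server returns an answer $Z_n^{(\theta)}$, which is a function of $(\widetilde{A}_n,Q_n^{(\theta)},B_{[1:M]})$. The following must hold for all $n$ and all fixed $\theta,\theta'\in[M]$.

\noindent\textbf{Security Constraint:}
\begin{align}
I(A;\widetilde{A}_n,Q_n^{(\theta)},B_{[1:M]})=0.\label{eq:sec}
\end{align}
\noindent\textbf{Privacy Constraint:}
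\begin{align}
(\widetilde{A}_n,Q_n^{(\theta)},Z_n^{(\theta)},B_{[1:M]})\sim(\widetilde{A}_n,Q_n^{(\theta')},Z_n^{(\theta')},B_{[1:M]}).\label{eq:priv}
\end{align}
\noindent\textbf{Decodability Constraint:}
\begin{align}
H(AB_\theta\mid Z_1^{(\theta)},Q_1^{(\theta)},\dots,Z_N^{(\theta)},Q_N^{(\theta)})=0.\label{eq:dec}
\end{align}

The upload cost is the total number of field symbols in $\widetilde{A}_1,\dots,\widetilde{A}_N$, divided by $d_1d_2$. The download cost is the total number of symbols in the answers, divided by $d_1d_3$. These are the quantities computed in the proof in \cite{CT} (see Remark~\ref{rem:norm}), and, as there, queries are not counted. We call $(U,D)$ \emph{achievable} if there is a positive integer $\Delta$ such that, for all $d_2,d_3$ and every multiple $d_1$ of $\Delta$, some scheme satisfies \eqref{eq:sec}--\eqref{eq:dec} with upload cost at most $U$ and download cost at most $D$.

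\section{Main Results and Discussion}
The first assertion below is the theorem of \cite{CT}. The second is the sharper bound that our proof gives.

\begin{theorem}\label{thm:main}
Consider $N\ge2$ non-colluding servers and $M\ge1$ public matrices over any finite field. Every point in the convex hull of the pairs
\begin{align}
(U_K,D_K)=\left(\frac{N}{K-1},\ \frac{K}{K-1}\sum_{j=0}^{M-1}\left(\frac{K}{N}\right)^{j}\right),\qquad K=2,\dots,N,\label{eq:CT}
\end{align}
is achievable. Moreover, with $p=(K-1)/(N-1)$, the pair
\begin{align}
(U'_K,D'_K)=\left(\frac{N}{K-1}\left(1-(1-p)^M\right),\ \frac{N}{N-1}\sum_{j=0}^{M-1}p^{j}\right)\label{eq:new}
\end{align}
is achievable with $\Delta=(N-1)^M$. It equals $(U_K,D_K)$ for $K=N$, and is strictly smaller in both coordinates for $K<N$.
\end{theorem}

\begin{remark}
The scheme of \cite{CT} needs $|\mathbb{F}|\ge N$ and uses $\Delta=(K-1)N^M$. Our value $(N-1)^M$ is smaller but still exponential in $M$, whereas the file lengths in \cite{ZYQT,ZTSL} do not grow with $M$. For $K<N$, the pair \eqref{eq:new} increases with $M$ to $(N/(K-1),N/(N-K))$, which is what the scheme of \cite{JJ} gives for non-colluding servers.
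\end{remark}

\begin{remark}\label{rem:norm}
The costs in \cite{CT} are written as entropies divided by $H(AB_\theta)$, and are then evaluated by counting blocks, which amounts to our definition. Later papers \cite{LH,ZL} divide by $d_1d_2$ and $d_1d_3$ explicitly. Our bounds also hold for the entropy ratios, up to a factor $1+o(1)$ as $|\mathbb{F}|\to\infty$, whenever $\min(d_1,d_3)\le d_2\le d_3$, and in particular for square $B_m$. Indeed, $AB_\theta$ is uniform given $B_\theta$ of rank $d_3$, and also given $A$ of rank $d_1$. Hence $H(AB_\theta)=(1-o(1))d_1d_3\ge(1-o(1))d_1d_2$ in $|\mathbb{F}|$-ary units, while the entropy of a message is at most its length. The entropy reading needs a condition on the dimensions in \cite{CT} as well: for $d_2>d_3$, the uniform shares used there have an upload ratio larger than $N/(K-1)$.
\end{remark}

\subsection{Illustrative Example: $(N=4,M=2,K=3)$}
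We take the parameters of the example in \cite{CT}. Let $A$ have nine rows, in three groups of three. Write $a_n$ for the first row of group $n$ and $C_n$ for its other two rows, and set $a_4=0$, $C_4=0$. The user draws uniform pads $r_1,r_2,R$ and a uniform $\sigma\in\{1,2\}$. Server $n$ receives
\begin{align*}
(x_n,y_n,W_n)=\begin{cases}
(a_n+r_1,\ r_2,\ C_n+R),&\sigma=1,\\
(r_1,\ a_n+r_2,\ C_n+R),&\sigma=2.
\end{cases}
\end{align*}
This triple is uniform whatever $A$ and $\sigma$ are. The query is the ordering $(B'_1,B'_2)$ of the library for which $B'_\sigma=B_\theta$. To a server, this is an independent fair coin. Server $n$ returns
\begin{align*}
x_nB'_1+y_nB'_2,\qquad W_nB'_1,\qquad W_nB'_2.
\end{align*}
Subtracting the answer of server $4$ leaves $a_nB_\theta$, $C_nB'_1$ and $C_nB'_2$, which include all rows of $AB_\theta$. Each server receives four rows and returns five. The costs are therefore $(16/9,20/9)$, compared with $(2,21/8)$ in \cite{CT}.

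\section{Proof of Theorem \ref{thm:main}}
Throughout, $S$ ranges over the nonempty subsets of $[M]$ and $T$ over the proper subsets of $[M]$, including $\emptyset$, each in a fixed public order. Subscripts of $B$ are read modulo $M$. Fix rational weights $\lambda_1,\dots,\lambda_M\ge0$ with
\begin{align}
\sum_{s=1}^{M}\binom{M-1}{s-1}\lambda_s=1,\qquad\text{that is,}\qquad\sum_{S\ni m}\lambda_{|S|}=1\ \text{ for each }m\in[M].\label{eq:weights}
\end{align}
Let $d_1=(N-1)L$, where $L$ is a multiple of a common denominator of the weights.

\noindent\textbf{Phase 1} \textit{(Secure Upload):} Split the rows of $A$ into matrices $A_1,\dots,A_{N-1}$ with $L$ rows each, and let $A_N$ be the zero matrix of the same size. Draw $\sigma\in[M]$ uniformly, independently of the matrices. By \eqref{eq:weights}, the rows of each $A_n$ can be cut into consecutive blocks $A_{n,S}$ of $\lambda_{|S|}L$ rows, one for each $S\ni\sigma$. For $S\not\ni\sigma$, let $A_{n,S}$ be the zero matrix with $\lambda_{|S|}L$ rows. Draw pads $R_S\in\mathbb{F}^{\lambda_{|S|}L\times d_2}$ uniformly, independently of each other and of everything else. Server $n$ receives $\widetilde{A}_n=(\widetilde{A}_{n,S})_S$, where
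\begin{align}
\widetilde{A}_{n,S}=A_{n,S}+R_S.\label{eq:upload}
\end{align}

\noindent\textbf{Phase 2} \textit{(Private Download):} Every server receives the query $Q=\theta-\sigma\bmod M$. For each $T$, server $n$ returns the following block of $\lambda_{|T|+1}L$ rows:
\begin{align}
Z_{n,T}=\sum_{m\notin T}\widetilde{A}_{n,T\cup\{m\}}\,B_{m+Q}.\label{eq:answer}
\end{align}

\noindent\textit{Decodability:} For the given $\theta$, the query determines $\sigma$.\footnote{If one wants the same decoding function for all $\theta$, draw a fresh uniform residue $\tau$ modulo $M$, and append $\tau$ to the query of server $1$ and $\tau+\sigma$ to that of server $2$. The queries then determine $\sigma$, and each of these servers sees only one more independent uniform residue.} Let $S\ni\sigma$ and $T=S\setminus\{\sigma\}$. Since server $N$ holds only the pads,
\begin{align}
Z_{n,T}-Z_{N,T}=\sum_{m\notin T}A_{n,T\cup\{m\}}B_{m+Q}=A_{n,S}B_\theta.
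\end{align}
The last equality holds because, for $m\ne\sigma$, the set $T\cup\{m\}$ does not contain $\sigma$, so its block is zero. The blocks $A_{n,S}$ with $n<N$ and $S\ni\sigma$ make up $A$, which proves \eqref{eq:dec}.

\noindent\textit{Security and privacy:} Given $(A,B_{[1:M]})$, the query $Q$ is uniform. Given $(A,B_{[1:M]},Q)$, the upload \eqref{eq:upload} is uniform on a space that does not depend on $\sigma$. Thus, for every $\theta$, the pair $(\widetilde{A}_n,Q)$ is uniform and independent of $(A,B_{[1:M]})$. This gives \eqref{eq:sec}, since $A$ is independent of $B_{[1:M]}$. It gives \eqref{eq:priv}, since \eqref{eq:answer} is a fixed function of $(\widetilde{A}_n,Q,B_{[1:M]})$.

\noindent\textit{Costs:} Counting rows in \eqref{eq:upload} and \eqref{eq:answer}, we get
\begin{align}
U=\frac{N}{N-1}\sum_{S}\lambda_{|S|},\qquad D=\frac{N}{N-1}\sum_{T}\lambda_{|T|+1}.\label{eq:costs}
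\end{align}
For a given $K$, put $p=(K-1)/(N-1)$ and $\lambda_s=p^{s-1}(1-p)^{M-s}$, with $0^0=1$. These weights have common denominator $(N-1)^{M-1}$, so $d_1$ may be any multiple of $(N-1)^M$. The binomial theorem gives \eqref{eq:weights}, and also
\begin{align}
\sum_{S}\lambda_{|S|}=\frac{1-(1-p)^M}{p},\qquad
\sum_{T}\lambda_{|T|+1}=\frac{1-p^M}{1-p}=\sum_{j=0}^{M-1}p^j.
\end{align}
The two sums in the second identity are polynomials in $p$, so they agree at $p=1$ too. Hence the costs are $(U'_K,D'_K)$. For $K=N$ we have $p=1$, and this pair equals $(U_N,D_N)$. For $K<N$ we have $0<p<K/N<1$ and $N/(N-1)<K/(K-1)$, so $U'_K<U_K$ and $D'_K<D_K$.

\noindent\textit{Convex hull:} Both \eqref{eq:weights} and \eqref{eq:costs} are linear in the weights. Averaging the weight vectors therefore achieves every rational convex combination of the pairs $(U'_K,D'_K)$. Now take any convex combination $\sum_K\alpha_K(U_K,D_K)$. If $\alpha_N=1$, it has already been achieved. Otherwise $\sum_K\alpha_K(U'_K,D'_K)$ is strictly smaller in both coordinates, and it remains so when its coefficients are replaced by a close enough rational probability vector. Theorem~\ref{thm:main} follows.\hfill$\blacksquare$

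\begin{remark}
Other weights may be used in \eqref{eq:costs}. For $t\in[M]$, taking $\lambda_t=1/\binom{M-1}{t-1}$ and all other weights zero, as in centralized caching \cite{MN1}, achieves $\frac{N}{N-1}\left(\frac{M}{t},\frac{M}{M-t+1}\right)$.
\end{remark}

\section{Conclusions}
The achievable tradeoff of Chang and Tandon for non-colluding servers follows from zero padding, a one-time pad and the binomial theorem. In this proof, the parameter $K$ only sets the sizes of the blocks. The argument applies to every finite field and lowers both costs when $K<N$. We prove no converse, and leave open whether the pairs \eqref{eq:costs} are optimal.

\end{document}
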